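\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}
\title{\bf Which statistics can date a change-point?\\ Wald-type criteria under a general contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We study the dating of a single break of fixed size, between two stationary ergodic regimes, by the maximizer of a statistic built from a contrast. For the Wald-type statistic of Diop and Kengne, under integrability and identifiability conditions, this maximizer is consistent for every break fraction and both orders of the regimes if and only if the minimizer of the mixed contrast is affine in the mixing proportion. This fails already in the AR(1) model. We then consider all continuous criteria built from the split-sample and full-sample estimates, their Hessian and score matrices, the contrast gains and the cumulative score. We determine exactly those whose limit peaks at the true date for every regular contrast with strongly convex expectation. When the parameter has dimension at least two, such a criterion cannot depend on the split-sample estimates or on their matrices at all. In that case no weighting or studentization turns a Wald statistic into a general dating procedure, whereas the contrast-ratio and score statistics are valid. For one large Gaussian level shift, fitted by mean and variance, binary segmentation with the Wald-type statistic declares a number of false breaks that grows at least like $\log n$.

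\section{Introduction}

Once a test has found that the parameter of a time series has changed, the next question is when it changed; the problem goes back at least to Hinkley (1970). Suppose that $(Y_1,\dots,Y_{t^*})$ and $(Y_{t^*+1},\dots,Y_n)$ come from two stationary ergodic regimes with parameters $\theta_1\neq\theta_2$ in $\Theta\subset\R^d$. The regimes do not depend on $n$, and $t^*=[na]$ for a \emph{break fraction} $a\in(0,1)$. An estimator $\wh t_n$ is \emph{consistent} if $\wh t_n/n\to a$ in probability.

\medskip
Many tests of parameter constancy compare estimates computed on two segments; see Andrews (1993), Lee \emph{et al.} (2003), Kengne (2012) and Doukhan and Kengne (2015). Diop and Kengne (2021) showed that one such Wald-type statistic has the correct asymptotic size, and power tending to one, for a general contrast. They estimate $t^*$ by the split at which the statistic is largest, as is common, and they support this choice by a simulated trajectory with a break at $n/2$.

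The consistency of such maximizers is known in situations with a linear structure. These include seminorms of differences of empirical measures (D\"umbgen (1991)), moment equations (Negri and Nishiyama (2020)), and linear regression, where the homoskedastic Wald statistic is maximized at the least squares estimator of the date (Bai (1997)). Hansen (2001) warned that the regression argument is limited to that case. Closest to our question, Dehling \emph{et al.} (2017) found that the analogous estimator for Kendall's tau needs an additional condition on the two regimes. A different approach minimizes the contrast itself over the date, and is consistent in wide classes of models; see Bardet \emph{et al.} (2012) and Ling (2016). To our knowledge, neither the contrasts for which the Wald maximizer is consistent, nor the statistics that can date a break for a general contrast, have been characterized.

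\medskip
We answer both questions.
\begin{enumerate}
\item[(i)] Under the assumptions of Section \ref{sec_ass}, the maximizer of the Diop--Kengne statistic is consistent for all break fractions and both orders of the regimes exactly when the minimizer of the mixed contrast is affine in the mixing proportion (Theorem \ref{th_pair}). In a smooth parametric model, this holds for all pairs of regimes exactly when the expected contrast is a Bregman divergence (Theorem \ref{th_breg}).
\item[(ii)] Our main result, Theorem \ref{th_main}, concerns all continuous functions of the ingredients of the Wald, contrast-ratio and score statistics. For $d\geq2$, it describes those whose limit peaks at the true date for every regular contrast with strongly convex expectation. They cannot depend on the two split-sample estimates, nor on the matrices used to studentize them. The restriction $d\geq2$ is necessary.
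\item[(iii)] The failure occurs in standard models. If an AR(1) coefficient drops from $0.9$ to $0.5$ at time $0.25n$, the estimate is asymptotically $0.394n$. A large Gaussian level shift, fitted by mean and variance, is misdated wherever it occurs, and binary segmentation then finds unboundedly many breaks. In Poisson regression with exposures and at least two covariates, whose law may change at the break, no non-constant continuous function of the split fraction and of the two estimates and information matrices is always consistent.
\end{enumerate}
These results concern the date only; they do not affect the size or the power of the test. We do not treat shrinking breaks, or criteria that use further segments, such as moving-sum and self-normalized statistics.

\medskip
Section \ref{sec_gen} gives the assumptions and the general results. Sections \ref{sec_causal} and \ref{sec_count} apply them to causal processes and to count data. The proofs are in Section \ref{sec_proofs}.

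\section{General break-date estimation}\label{sec_gen}

\subsection{Assumptions}\label{sec_ass}

The set $\Theta$ is compact and is the closure of its interior. We write $\partial$ and $\partial^2$ for the gradient and the Hessian in $\theta$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\Theta$ for its supremum over $\Theta$, and $|x|_\Omega^2=x^T\Omega x$. The symbols $\succ$ and $\succeq$ refer to the order on symmetric matrices, and $T_{k,l}=\{k,\dots,l\}$.

A contrast is a function $\wh C(T,\theta)=\sum_{t\in T}\wh\varphi_t(\theta)$, where $\wh\varphi_t$ is of class $C^2$ and depends on $Y_1,\dots,Y_t$. Let $\wh\theta(T)$ minimize it over $\Theta$, and set
\[
\wh F(T)=\frac1{|T|}\sum_{t\in T}\partial^2\wh\varphi_t(\wh\theta(T)),\qquad
\wh G(T)=\frac1{|T|}\sum_{t\in T}(\partial\wh\varphi_t\,\partial\wh\varphi_t^T)(\wh\theta(T)),\qquad
\wh W(T)=\big(\wh\theta(T),\wh F(T),\wh G(T)\big).
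\]
We call $\wh W(T)$ the \emph{Wald summary} of the segment $T$. Throughout, $u_n$ and $v_n$ are integers that tend to infinity and are $o(n)$.

A \emph{problem} consists of a contrast and two regimes. We impose the following conditions for each $a\in(0,1)$ and for both orders of the regimes. Let $j(t)\in\{1,2\}$ be the regime in force at time $t$.
\begin{enumerate}
\item[(\textbf{C1}):] For $j=1,2$, there is a stationary ergodic sequence $(\varphi_t^{(j)})$ of random $C^2$ functions such that $U^{(j)}_t=(\varphi,\partial\varphi,\partial^2\varphi,\partial\varphi\,\partial\varphi^T)$, with $\varphi=\varphi_t^{(j)}$, satisfies $\E\|U_0^{(j)}\|_\Theta<\infty$. If $\wh U_t$ is formed in the same way from $\wh\varphi_t$, then $k^{-1}\sum_{t\leq k}\|\wh U_t-U_t^{(j(t))}\|_\Theta=o_P(1)$ for $k=u_n$ and for $k=n$.
\end{enumerate}
The last requirement is automatic when $\wh\varphi_t$ is a fixed function of finitely many lags. Put $C_j=\E\varphi_0^{(j)}$ and $G_j=\E[\partial\varphi^{(j)}_0(\partial\varphi^{(j)}_0)^T]$.
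\begin{enumerate}
\item[(\textbf{C2}):] For each $w\in[0,1]$, the function $(1-w)C_1+wC_2$ has a unique minimizer $\vartheta(w)$, with $\vartheta(0)=\theta_1\neq\theta_2=\vartheta(1)$. Let $F(w)$ and $G(w)$ be the values at $\vartheta(w)$ of $(1-w)\partial^2C_1+w\partial^2C_2$ and $(1-w)G_1+wG_2$. The matrices $F(0)$, $F(1)$ and all the $G(w)$ are positive definite.
\end{enumerate}
We call $\vartheta$ the \emph{mixture path}, and write $W(w)=(\vartheta(w),F(w),G(w))$. When regime 1 comes first and the sample is split at the fraction $\tau$, the proportions of regime 2 on the left and on the right are
\[
w_L(\tau)=\frac{(\tau-a)_+}{\tau},\qquad w_R(\tau)=\frac{1-\max(\tau,a)}{1-\tau}.
\]

\subsection{The maximizer of the Wald-type statistic}

The statistic of Diop and Kengne (2021) is
\[
\wh Q_{n,k}=\frac{k^2(n-k)^2}{n^3}\big|\wh\theta(T_{1,k})-\wh\theta(T_{k+1,n})\big|^2_{\wh\Omega},\qquad
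\wh\Omega=\tfrac12\big[(\wh F\wh G^{-1}\wh F)(T_{1,u_n})+(\wh F\wh G^{-1}\wh F)(T_{u_n+1,n})\big].
\]
Let $\wh t_n$ be any maximizer of $\wh Q_{n,k}$ over $v_n\leq k\leq n-v_n$. Define $\Omega(w)=F(w)G(w)^{-1}F(w)$, $\Omega_a=\frac12[\Omega(0)+\Omega(1-a)]$ and
\begin{equation}\label{def_q}
q_a(\tau)=\tau^2(1-\tau)^2\big|\vartheta(w_L(\tau))-\vartheta(w_R(\tau))\big|^2_{\Omega_a}.
\end{equation}

\begin{prop}\label{prop_lim}
Under (\textbf{C1})--(\textbf{C2}), $\max_{1\leq k<n}|\wh Q_{n,k}/n-q_a(k/n)|=o_P(1)$. The distance from $\wh t_n/n$ to the set of maximizers of $q_a$ tends to zero in probability.
\end{prop}

\begin{thm}\label{th_pair}
Assume (\textbf{C1})--(\textbf{C2}).
\begin{enumerate}
\item[(i)] If $\vartheta(w)=(1-w)\theta_1+w\theta_2$ for all $w$, then $\wh t_n$ is consistent for every $a$ and both orders of the regimes.
\item[(ii)] Otherwise, for at least one order, there are $a_0,\eta>0$ such that $\prob\big(\wh t_n\geq(1+\eta)t^*\big)\to1$ for every $a\in(0,a_0)$.
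\end{enumerate}
\end{thm}

\noindent Part (ii) applies however close $\theta_1$ and $\theta_2$ are. For a whole model, the condition takes the following form.

\begin{thm}\label{th_breg}
Let $\Theta$ be convex, and let the regimes be indexed by $\gamma\in\mathring\Theta$, with expected contrast $C(\cdot,\gamma)$ minimized at $\gamma$. Assume that each pair of distinct regimes satisfies (\textbf{C1})--(\textbf{C2}) and that $\partial^2C(\theta,\gamma)$ is jointly continuous. Then $\wh t_n$ is consistent for all ordered pairs and all $a$ if and only if there is a strictly convex $C^2$ function $\phi$ on $\mathring\Theta$ such that
\begin{equation}\label{breg}
C(\theta,\gamma)-C(\gamma,\gamma)=\phi(\gamma)-\phi(\theta)-\partial\phi(\theta)\cdot(\gamma-\theta)\qquad\text{for all }\theta,\gamma\in\mathring\Theta .
\end{equation}
\end{thm}

\noindent Condition (\ref{breg}) holds, for instance, for the likelihood of i.i.d.\ data from an exponential family in its mean parametrization. The link between means and Bregman divergences is classical; see Savage (1971) and Banerjee \emph{et al.} (2005).

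\subsection{Criteria that are valid for a general contrast}

One may hope to repair $\wh t_n$ with other weights, another studentization or another distance. To examine all these options at once, write $\wh\theta_0=\wh\theta(T_{1,n})$ and introduce the two \emph{gains} and the \emph{cumulative score}
\[
\wh\Lambda_L=\frac{\wh C(T_{1,k},\wh\theta_0)-\min_\Theta\wh C(T_{1,k},\cdot)}{n},\quad
\wh\Lambda_R=\frac{\wh C(T_{k+1,n},\wh\theta_0)-\min_\Theta\wh C(T_{k+1,n},\cdot)}{n},\quad
\wh S=\frac{\partial\wh C(T_{1,k},\wh\theta_0)}{n}.
\]
We summarize the split at $k$ by
\[
\wh x_{n,k}=\big(\wh z_{n,k},\wh W(T_{1,k}),\wh W(T_{k+1,n})\big),\qquad
\wh z_{n,k}=\big(k/n,\wh\Lambda_L,\wh\Lambda_R,\wh S,\wh W(T_{1,n})\big).
\]
Its population version is $x_a(\tau)=(z_a(\tau),W(w_L(\tau)),W(w_R(\tau)))$, with $z_a(\tau)=(\tau,\Lambda_L,\Lambda_R,S,W(1-a))$. Here $\Lambda_L$, $\Lambda_R$ and $S$ are obtained by replacing $\wh\theta_0$ by $\vartheta(1-a)$, and the two contrasts divided by $n$ by
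\[
D_L^\tau=\min(\tau,a)C_1+(\tau-a)_+C_2,\qquad D_R^\tau=aC_1+(1-a)C_2-D_L^\tau .
\]

A problem satisfying (\textbf{C1})--(\textbf{C2}) is called \emph{convex} if $\Theta$ is convex, the mixture path lies in $\mathring\Theta$, and the matrices $\partial^2C_j$ and $V_j=G_j-\partial C_j\partial C_j^T$ are positive definite on $\Theta$. The individual terms $\wh\varphi_t$ need not be convex. A convex problem is \emph{elementary} if each regime is i.i.d.\ with finitely many values and $\wh\varphi_t=\varphi(Y_t,\cdot)$ is of class $C^\infty$.

We now describe the range of the summaries. Write $W_i=(\theta_i,F_i,G_i)$ for $i=0,L,R$, with $\theta_i\in\R^d$ and $F_i,G_i\succ0$. Let $\mathcal Z$ be the set of $z=(\tau,\Lambda_L,\Lambda_R,S,W_0)$ such that
\[
0<\tau<1,\qquad\Lambda_L,\Lambda_R>0,\qquad S\neq0,\qquad G_0\succ\frac{SS^T}{\tau(1-\tau)} .
\]
Let $\mathcal X$ be the open set of $x=(z,W_L,W_R)$ such that $z\in\mathcal Z$ and
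\begin{equation}\label{def_X}
S\cdot(\theta_0-\theta_L)>\Lambda_L,\qquad S\cdot(\theta_R-\theta_0)>\Lambda_R .
\end{equation}
For $z,z'\in\mathcal Z$ with the same $W_0$, write $z\rightsquigarrow z'$ if one of the following holds:
\begin{equation}\label{def_move}
\begin{aligned}
&\tau'>\tau,&&S'=rS,&&\Lambda_L'<r\Lambda_L,&&\Lambda_R'=r\Lambda_R,&&\text{where } r=(1-\tau')/(1-\tau);\\
&\tau'<\tau,&&S'=rS,&&\Lambda_L'=r\Lambda_L,&&\Lambda_R'<r\Lambda_R,&&\text{where } r=\tau'/\tau .
\end{aligned}
\end{equation}

\begin{prop}\label{prop_x}
For a convex problem, $x_a$ is a continuous curve in $\mathcal X$, and $z_a(a)\rightsquigarrow z_a(\tau)$ for all $\tau\neq a$. Moreover, for every $\varepsilon>0$, $\wh x_{n,k}-x_a(k/n)\to0$ in probability, uniformly over $\varepsilon n\leq k\leq(1-\varepsilon)n$.
\end{prop}

A \emph{criterion} is a continuous function $\Psi:\mathcal X\to\R$. It is \emph{valid} if, for every convex problem and every $a$, the function $\tau\mapsto\Psi(x_a(\tau))$ attains its maximum at $a$. It is \emph{strictly valid} if $a$ is always the only maximizer.

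Consider a maximizer of $\Psi(\wh x_{n,k})$ over $\varepsilon n\leq k\leq(1-\varepsilon)n$, with $\varepsilon<\min(a,1-a)$. By Proposition \ref{prop_x}, it is consistent in every convex problem if $\Psi$ is strictly valid. If $\Psi$ is not valid, then for some convex problem, some $a$ and all small $\varepsilon$, it stays at a distance of order $n$ from $t^*$ with probability tending to one. Thus validity is necessary, and strict validity is sufficient, for consistency under a general convex contrast.

\begin{thm}\label{th_main}
Let $d\geq2$. For a criterion $\Psi$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Psi$ is valid.
\item[(b)] The property that defines validity holds for all elementary problems.
\item[(c)] $\Psi(z,W_L,W_R)=h(z)$ does not depend on $(W_L,W_R)$, and $h(z)\geq h(z')$ whenever $z\rightsquigarrow z'$.
\end{enumerate}
The same equivalence holds for strict validity, with $h(z)>h(z')$ in (c).
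\end{thm}

\begin{cor}\label{cor_wald}
Let $d\geq2$. A valid criterion that depends only on $(\tau,W_0,W_L,W_R)$ is a function of $W_0$ alone. It therefore gives the same value to all the splits.
\end{cor}

The corollary applies to the statistic $\tau^2|\theta_L-\theta_0|^2_{F_0G_0^{-1}F_0}$ of the type studied by Lee \emph{et al.} (2003). It also applies to the fully studentized statistic of Andrews (1993),
\[
(\theta_L-\theta_R)^T\Big[\frac{F_L^{-1}G_LF_L^{-1}}{\tau}+\frac{F_R^{-1}G_RF_R^{-1}}{1-\tau}\Big]^{-1}(\theta_L-\theta_R),
\]
and to all their weighted versions.

In the positive direction, (\ref{def_move}) shows that the contrast-ratio criterion $(\Lambda_L+\Lambda_R)/[\tau(1-\tau)]^\kappa$ is strictly valid for $0\leq\kappa\leq1$. So is the score criterion $S^TG_0^{-1}S/[\tau(1-\tau)]^\kappa$ for $0\leq\kappa\leq2$. Indeed, for $\tau'>\tau$, the first is multiplied by less than $r^{1-\kappa}(\tau/\tau')^\kappa$ and the second by $r^{2-\kappa}(\tau/\tau')^\kappa$; the case $\tau'<\tau$ is symmetric. One may thus keep the Wald-type test and use either of these criteria for the date, with no further model fit.

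Both the dimension and the generality of the contrast matter. For $d=1$, the mixture path of a convex problem lies strictly between its endpoints, so the unweighted distance $|\theta_L-\theta_R|$ is strictly valid. For quadratic contrasts, $\Lambda_L+\Lambda_R=\frac12(\theta_R-\theta_0)^TF_0(\theta_0-\theta_L)$ is itself a function of the Wald summaries, which explains the special position of linear regression.

The mechanism behind Theorem \ref{th_main} is that, for $d\geq2$, contaminating a segment can move its estimate in almost any direction. Chamberlain and Leamer (1976) made a related observation for matrix-weighted averages. Our proof treats a valid criterion as a quantity that decreases along every possible transition, and then finds closed loops of transitions. This point of view is borrowed from the treatment of entropy by Lieb and Yngvason (1999).

\section{Application to causal processes}\label{sec_causal}

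\subsection{Autoregressions}

Let regime $j$ be a stable model $Y_t=A_jY_{t-1}+\xi_t$, where the $\xi_t$ are i.i.d.\ and centered, with identity covariance and a finite fourth moment. Take $\wh\varphi_t(A)=|Y_t-AY_{t-1}|^2$, on a convex set $\Theta$ that has $A_1\neq A_2$ in its interior. Then (\textbf{C1})--(\textbf{C2}) hold and $\partial C_j(A)=2(A-A_j)\Gamma_j$, where $\Gamma_j$ is the stationary covariance. Hence the mixture path is affine if and only if
\[
(A_2-A_1)(\Gamma_2-\Gamma_1)=0 .
\]
The first alternative simulated by Diop and Kengne (2021) has $A_1=\left(\begin{smallmatrix}0.6&0.3\\0.4&0.4\end{smallmatrix}\right)$ and $A_2=\diag(0.6,0.4)$. Here $A_2-A_1$ is invertible, and $\Gamma_2$ is diagonal while $\Gamma_1$ is not. Theorem \ref{th_pair}(ii) therefore applies to this pair.

In the scalar case the mixture path is a variance-weighted average (see Chong (2001)), and the limit of $\wh t_n/n$ can be computed.

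\begin{prop}\label{prop_ar}
In the scalar model with $|\theta_2|<|\theta_1|<1$, put $R=(1-\theta_2^2)/(1-\theta_1^2)$ and $\beta=a(R-1)$. Then
\[
\wh t_n/n\longrightarrow\max\big\{a,\ \sqrt{\beta^2+\beta}-\beta\big\}\quad\text{in probability}.
\]
The estimator is inconsistent if and only if $a<(R-1)/(2R-1)$.
\end{prop}

\noindent For $\theta_1=0.9$ and $\theta_2=0.5$, the threshold is $56/131\approx0.427$. The break fractions $0.05$, $0.10$ and $0.25$ give the limits $0.264$, $0.323$ and $0.394$. The threshold is always below $1/2$, so simulations of this model with a break in the middle of the sample do not reveal the inconsistency.

\subsection{A level shift and binary segmentation}

Let $Y_t=\delta\mathbf 1_{\{t>t^*\}}+\xi_t$, with $\delta>0$ and i.i.d.\ standard Gaussian $\xi_t$. Fit $\theta=(\mu,\sigma^2)$ with the Gaussian contrast $\wh\varphi_t=(Y_t-\mu)^2/\sigma^2+\log\sigma^2$. The mixture path is
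\begin{equation}\label{gauss_path}
\vartheta(w)=\big(w\delta,\ 1+w(1-w)\delta^2\big),
\end{equation}
and we take for $\Theta$ a rectangle in $\R\times(0,\infty)$ that contains this path in its interior.

\begin{prop}\label{prop_gauss}
(i) If $\delta\geq12$, then $\wh t_n$ is inconsistent for every $a\in(0,1)$.

(ii) Let $a<1/2$ and $\varepsilon>0$. For every sufficiently large $\delta$, $\prob(|\wh t_n/n-\sqrt a|<\varepsilon)\to1$.
\end{prop}

Binary segmentation (Vostrikova (1981)) computes the statistic on a segment. If its maximum exceeds a threshold $\zeta_n$, it declares a break at the maximizer and repeats on both parts. On a segment of length $\ell$ we use $u_\ell=[(\log\ell)^2]$ and $v_\ell=[(\log\ell)^{5/2}]$, the values chosen by Diop and Kengne (2021).

\begin{thm}\label{th_bs}
There is an absolute constant $\delta_0$ with the following property. In the model above, let $\delta\geq\delta_0$, $a\in(0,1)$ and $\zeta_n=o(\sqrt n)$. With probability tending to one, binary segmentation declares at least $\log n/(5\log\delta)$ breaks that lie at a distance of at least $n^{3/4}$ from the only true break.
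\end{thm}

\section{Application to count processes}\label{sec_count}

Consider the multivariate count model $\E(Y_t\mid\mathcal F_{t-1})=c+BY_{t-1}$ with the Poisson quasi-likelihood contrast. Take two regimes that satisfy (\textbf{C1})--(\textbf{C2}), with means $\mu_1,\mu_2$ and with parameters $(c_j,B_j)$ interior to a convex set $\Theta$.

The contrast of component $i$ is $\theta\cdot X_t-Y_{t,i}\log(\theta\cdot X_t)$, where $X_t=(1,Y_{t-1}^T)^T$ and $\theta$ is the $i$th row of $(c,B)$. For this row, $\theta\cdot\partial C_j(\theta)=(\theta-\theta_j)\cdot\E_jX_t$. The first-order condition along an affine path therefore forces $(B_2-B_1)(\mu_2-\mu_1)=0$. Whenever this vector is not zero, Theorem \ref{th_pair}(ii) applies. In the univariate model this covers every change of the autoregressive coefficient that also changes the mean.

\medskip
The proof of Theorem \ref{th_main} uses contrasts built for the purpose. A similar obstruction is present in a single, correctly specified likelihood. Consider independent observations $(Y_t,X_t,N_t)$, with covariates $X_t\in\R^d$ and exposures $N_t>0$, such that
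\begin{equation}\label{pois}
Y_t\mid X_t,N_t\sim\mathrm{Poisson}(N_te^{\theta\cdot X_t}),\qquad\wh\varphi_t(\theta)=N_te^{\theta\cdot X_t}-Y_t\,\theta\cdot X_t .
\end{equation}
A regime consists of a value of $\theta$ and a finitely supported law for $(X_t,N_t)$ whose covariate values span $\R^d$. This law may change at the break, as the law of the regressors does in an autoregression, and no covariate is required to be constant. With $\theta_1\neq\theta_2$ and $\Theta$ a large ball, each pair of regimes gives a convex problem.

\begin{thm}\label{th_pois}
Let $d\geq2$, and let $\Psi(\tau,\theta_L,F_L,\theta_R,F_R)$ be continuous in $\tau\in(0,1)$, $\theta_L,\theta_R\in\R^d$ and $F_L,F_R\succ0$. Suppose that, for every such pair of regimes and every $a$, the population value of $\Psi$ is maximal at $\tau=a$. Then $\Psi$ is constant.
\end{thm}

\section{Proofs of the main results}\label{sec_proofs}

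\subsection{Proofs of the results of Section \ref{sec_gen}}

\subsubsection{Proof of Proposition \ref{prop_lim}}

Apply the uniform ergodic theorem to each regime. By stationarity, the partial sums of the second regime that start at $t^*+1$ have the same joint law as those that start at $1$. With (\textbf{C1}), we obtain
\begin{equation}\label{ulln}
\max_{k\leq n}\frac1n\Big\|\sum_{t\leq k}\big(\wh U_t-\E U_0^{(j(t))}\big)\Big\|_\Theta=o_P(1).
\end{equation}
By compactness and uniqueness, $\vartheta$ is continuous, and the minimum of $(1-w)C_1+wC_2$ is well separated uniformly in $w$. Let $w_T$ be the proportion of regime 2 in a segment $T$. For each $\varepsilon>0$, (\ref{ulln}) then gives
\begin{equation}\label{conv_W}
\max_{|T|\geq\varepsilon n}\big|\wh W(T)-W(w_T)\big|=o_P(1).
\end{equation}
The same argument on $T_{1,u_n}$ gives $\wh W(T_{1,u_n})\to W(0)$. Hence $\wh\Omega\to\Omega_a$ in probability.

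The first assertion follows for $\varepsilon n\leq k\leq(1-\varepsilon)n$. For the other $k$, compactness of $\Theta$ bounds both $\wh Q_{n,k}/n$ and $q_a(k/n)$ by $\varepsilon^2$ times a tight sequence that does not depend on $\varepsilon$. The second assertion follows because $q_a$ is continuous on $[0,1]$, vanishes at the endpoints, and satisfies $q_a(a)>0$. \hfill$\blacksquare$

\subsubsection{Proof of Theorem \ref{th_pair}}

(i) For an affine path, (\ref{def_q}) becomes
\[
q_a(\tau)=\big[\min(\tau,a)(1-\max(\tau,a))\big]^2|\theta_2-\theta_1|_{\Omega_a}^2 .
\]
Since $\Omega_a\succ0$, its only maximizer is $a$. The reversed path is affine as well.

(ii) Let $\|\cdot\|$ be the Euclidean norm associated with $\bar\Omega=\frac12[\Omega(0)+\Omega(1)]$, and put $L=\|\theta_2-\theta_1\|$. Choose $w_0\in(0,1)$ with $\vartheta(w_0)\neq(1-w_0)\theta_1+w_0\theta_2$. The closed balls with centers $\theta_1,\theta_2$ and radii $w_0L,(1-w_0)L$ meet only at $(1-w_0)\theta_1+w_0\theta_2$. So $\vartheta(w_0)$ lies outside one of them.

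Reversing the order of the regimes replaces $w$ by $1-w$ and leaves $\bar\Omega$ unchanged. We may therefore assume that
\[
L':=\frac{\|\vartheta(w_0)-\theta_2\|}{1-w_0}>L .
\]
By continuity, there is $\eta\in(0,1)$ such that $L'':=(1+\eta)\max_{w\leq\eta}\|\vartheta(w)-\theta_2\|<L'$.

Let $a\to0$, so that $\Omega_a\to\bar\Omega$. At $\tau=a/(1-w_0)$ we have $w_L=w_0$ and $w_R=1$, whence $\sqrt{q_a(\tau)}/a\to L'$. For $\tau\leq(1+\eta)a$ we have $w_L\leq\eta$ and $w_R\geq1-a$, whence
\[
\limsup_{a\to0}\ \sup_{\tau\leq(1+\eta)a}\sqrt{q_a(\tau)}/a\leq L''.
\]
For all small $a$, the compact set of maximizers of $q_a$ thus lies in $((1+\eta)a,1)$. We conclude by Proposition \ref{prop_lim}. \hfill$\blacksquare$

\subsubsection{Proof of Theorem \ref{th_breg}}

By Theorem \ref{th_pair}, we must show that (\ref{breg}) holds if and only if all the mixture paths are affine.

Under (\ref{breg}), the functions $(1-w)C(\cdot,\theta_1)+wC(\cdot,\theta_2)$ and $C(\cdot,(1-w)\theta_1+w\theta_2)$ differ by a constant on $\mathring\Theta$, hence on $\Theta$. So the paths are affine.

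Conversely, assume that they are affine, and put $H(\theta)=\partial^2C(\theta,\gamma)|_{\gamma=\theta}\succ0$. Fix $\theta\neq\gamma$ in $\mathring\Theta$, and let $u=\gamma-\theta$. For small $\varepsilon>0$, the path from $\theta-\varepsilon u$ to $\gamma$ passes through $\theta$ at $w=\varepsilon/(1+\varepsilon)$. Therefore
\[
\partial C(\theta,\theta-\varepsilon u)+\varepsilon\,\partial C(\theta,\gamma)=0 .
\]
The gradient of $C(\cdot,\theta-\varepsilon u)$ vanishes at $\theta-\varepsilon u$. By joint continuity of the Hessian, the first term is thus $\varepsilon H(\theta)u+o(\varepsilon)$. It follows that
\begin{equation}\label{grad_lin}
\partial C(\theta,\gamma)=H(\theta)(\theta-\gamma).
\end{equation}
Integrating from a fixed $\bar\theta\in\mathring\Theta$ gives $C(\theta,\gamma)-C(\bar\theta,\gamma)=A(\theta)-B(\theta)\cdot\gamma$. The functions $A$ and $B$ are $C^2$, because the left side is $C^2$ in $\theta$ for each $\gamma$ in an open set. By (\ref{grad_lin}), $B$ has Jacobian $H$, and $\partial A(\theta)=H(\theta)\theta$.

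Set $\phi(\theta)=B(\theta)\cdot\theta-A(\theta)$. Then $\partial\phi=B$ and $\partial^2\phi=H\succ0$. Moreover $C(\theta,\gamma)-C(\gamma,\gamma)=A(\theta)-B(\theta)\cdot\gamma+\phi(\gamma)$, which is (\ref{breg}). \hfill$\blacksquare$

\subsubsection{Proof of Proposition \ref{prop_x}}

The continuity of $x_a$ follows from that of $\vartheta$, and the convergence follows from (\ref{ulln}) and (\ref{conv_W}).

Let $\theta_0=\vartheta(1-a)$, $f=a[C_1-C_1(\theta_0)]$ and $g=(1-a)[C_2-C_2(\theta_0)]$. At the true split, $S=\partial f(\theta_0)=-\partial g(\theta_0)$, $\Lambda_L=-\min f$ and $\Lambda_R=-\min g$. We have $S\neq0$, since otherwise $\theta_1=\theta_0=\theta_2$.

Let $\tau>a$ and $r=(1-\tau)/(1-a)$, and mark the quantities at $\tau$ with a prime. Up to additive constants,
\[
D_L^\tau=rf+(1-r)(f+g),\qquad D_R^\tau=rg .
\]
Hence $S'=rS$ and $\Lambda_R'=r\Lambda_R$. As $S'\neq0$, the minimizer of $D_L^\tau$ differs from $\theta_0$, so $f+g$ is positive there. This gives $\Lambda_L'<r\Lambda_L$. The case $\tau<a$ is symmetric.

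At every split the score is non-zero. The gains are therefore positive, and (\ref{def_X}) follows from the strict convexity of $D_L^\tau$ and $D_R^\tau$. Finally,
\[
G_0=aV_1(\theta_0)+(1-a)V_2(\theta_0)+\frac{SS^T}{a(1-a)}\qquad\text{and}\qquad\frac{r^2}{\tau(1-\tau)}\leq\frac1{a(1-a)} .
\]
Thus $x_a(\tau)\in\mathcal X$. \hfill$\blacksquare$

\subsubsection{Proof of Theorem \ref{th_main}}

The implication (a)$\Rightarrow$(b) is trivial, and (c)$\Rightarrow$(a) follows from Proposition \ref{prop_x}; this holds in the strict case too. For (b)$\Rightarrow$(c) we need two lemmas. The first is a smooth version of the usual interpolation of convex data by a maximum of affine functions.

\begin{lem}\label{lem_interp}
For $i=1,\dots,m$, let $y_i,p_i\in\R^d$, $c_i\in\R$ and $H_i\succ0$, and assume that
\begin{equation}\label{strict}
c_j>c_i+p_i\cdot(y_j-y_i)\qquad\text{for all }i\neq j .
\end{equation}
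Then there is a strongly convex $C^\infty$ function on $\R^d$ with value $c_i$, gradient $p_i$ and Hessian $H_i$ at each $y_i$.
\end{lem}

\noindent\textbf{Proof.} For small $\varepsilon>0$, define
\[
f_i(y)=c_i+p_i\cdot(y-y_i)+\frac\varepsilon2|y-y_i|^2+\varepsilon^2\Big(\sqrt{1+\varepsilon^{-2}|y-y_i|^2_{H_i-\varepsilon I}}-1\Big).
\]
This function has the required value, gradient and Hessian at $y_i$, and $f_i-\frac\varepsilon2|\cdot|^2$ is convex. Its last two terms tend to zero pointwise as $\varepsilon\to0$. By (\ref{strict}), we can therefore fix $\varepsilon$ and $\eta>0$ such that $f_i(y_j)<c_j-\eta$ for all $i\neq j$.

Let $M(t_1,\dots,t_m)=\E\max_i(t_i+\eta Z_i)$, where the $Z_i$ are i.i.d.\ with a smooth symmetric density supported in $[-\frac12,\frac12]$. The function $M$ is smooth, convex and non-decreasing in each variable. It commutes with the addition of a common constant to all the variables, and it equals $t_j$ when $t_j\geq t_i+\eta$ for all $i\neq j$. Hence $f=M(f_1,\dots,f_m)$ coincides with $f_j$ near $y_j$, and $f-\frac\varepsilon2|\cdot|^2$ is convex. \hfill$\blacksquare$

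\medskip
The second lemma builds a problem with prescribed summaries at the true split and at one false split. From now on, points of $\R^d$ are measured from $\theta_0$.

\begin{lem}\label{lem_move}
Let $x=(a,\Lambda_L,\Lambda_R,S,W_0,W_L,W_R)\in\mathcal X$, $u=\theta_L-\theta_0$ and $v=\theta_R-\theta_0$. Let $s\in(0,1)$, $r=1-s$ and $b=a+s(1-a)$. Suppose that $u',p\in\R^d$ and $\alpha,\beta>0$ satisfy
\begin{gather}
s\,p\cdot u'<\alpha<-S\cdot u'<\beta<p\cdot u',\label{M1}\\
0<\Lambda_L-\alpha<s\,p\cdot(u-u'),\qquad\beta+\Lambda_R<p\cdot(u'-v).\label{M2}
\end{gather}
Let $F'\succ0$ and $G'\succ B_s:=b^{-1}\big(s^2/a+s/(1-a)\big)pp^T$. Then there is an elementary problem with $x_a(a)=x$ and
\begin{equation}\label{x_b}
x_a(b)=\big(b,\ \alpha-s\beta,\ r\Lambda_R,\ rS,\ W_0,\ (\theta_0+u',F',G'),\ W_R\big).
\end{equation}
\end{lem}

\noindent\textbf{Proof.} We prescribe two functions $f$ and $g$, and two covariance functions $V_1$ and $V_2$, as follows. Here $V^0=G_0-SS^T/(a(1-a))\succ0$.
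\[
\begin{array}{c|ccc}
\text{point}&0&u&u'\\\hline
f&0&-\Lambda_L&-\alpha\\
\partial f&S&0&-sp\\
\partial^2f/a&F_0&F_L&F'\\
V_1&V^0&G_L&G'-B_s
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
\text{point}&0&v&u'\\\hline
g&0&-\Lambda_R&\beta\\
\partial g&-S&0&p\\
\partial^2g/(1-a)&F_0&F_R&F'\\
V_2&V^0&G_R&G'-B_s
\end{array}
\]
Let us check (\ref{strict}).
\begin{itemize}
\item For the pairs $\{0,u\}$ and $\{0,v\}$, it amounts to $\Lambda_L,\Lambda_R>0$ and (\ref{def_X}).
\item For the pair $\{0,u'\}$, it amounts to the first two inequalities of (\ref{M1}) for $f$, and to the last two for $g$.
\item For the pair $\{u,u'\}$, it is the first part of (\ref{M2}).
\item For the pair $\{v,u'\}$, it is the second part of (\ref{M2}), together with $\beta>-\Lambda_R$.
\end{itemize}
In particular, the three points of each table are distinct. Lemma \ref{lem_interp} provides $f$ and $g$, and we set $C_1=f/a$ and $C_2=g/(1-a)$.

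Choose $\eta>0$ such that all the prescribed values of $V_1$ and $V_2$ exceed $\eta^2I$. Let $\psi_j:\R^d\to\R^d$ be smooth, with Jacobian $(V_j-\eta^2I)^{1/2}$ at the three points of table $j$. In regime $j$, let $Y_t=(j,e_t,e_t')$, where the $e_t,e_t'$ are independent and uniform on $\{-1,1\}^d$. Define
\[
\varphi\big((j,e,e'),\theta\big)=C_j(\theta)+\eta\,e\cdot\theta+e'\cdot\psi_j(\theta).
\]
Its expectation in regime $j$ is $C_j$. The covariance of its gradient is everywhere positive definite and takes the prescribed values. With $\Theta$ a large ball, this is an elementary problem, and the tables give $x_a(a)=x$.

At the split $b$ we have $D_L^b=f+sg$ and $D_R^b=rg$. The gradient of $f+sg$ vanishes at $u'$, where its value is $-(\alpha-s\beta)$ and its Hessian is $bF'$. The second moment of the score on the left segment is
\[
G'-B_s+\frac1b\Big(a\frac{s^2}{a^2}+\frac{b-a}{(1-a)^2}\Big)pp^T=G'.
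\]
This proves (\ref{x_b}). \hfill$\blacksquare$

\medskip
Now assume (b).

\medskip\noindent\emph{Step 1: moving the left estimate at no cost.} Fix $z=(a,\Lambda_L,\Lambda_R,S,W_0)\in\mathcal Z$ and $W_R$ satisfying (\ref{def_X}). The admissible values of $u=\theta_L-\theta_0$ form the half-space $\mathcal H=\{u:-S\cdot u>\Lambda_L\}$. Write $\Phi(u,F,G)=\Psi(z,(\theta_0+u,F,G),W_R)$. We claim that, if $u,u'\in\mathcal H$ and some $p$ satisfies
\begin{equation}\label{order}
p\cdot u>p\cdot u'>\max(0,p\cdot v),
\end{equation}
then
\begin{equation}\label{mono}
\Phi(u,F,G)\geq\Phi(u',F',G')\qquad\text{for all }F,G,F',G'\succ0 .
\end{equation}
To see this, choose $\beta>-S\cdot u'$. Multiply $p$ by a large constant, so that $p\cdot u'>\beta$ and $p\cdot(u'-v)>\beta+\Lambda_R$. Put $\alpha=\Lambda_L-\frac s2\,p\cdot(u-u')$. Since $\alpha<\Lambda_L<-S\cdot u'$, conditions (\ref{M1}), (\ref{M2}) and $G'\succ B_s$ hold for all small $s$.

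For the problem given by Lemma \ref{lem_move}, (b) yields $\Phi(u,F,G)\geq\Psi(x_a(b))$. As $s\to0$, the point (\ref{x_b}) tends to $(z,(\theta_0+u',F',G'),W_R)$, which belongs to $\mathcal X$. The continuity of $\Psi$ gives (\ref{mono}).

\medskip\noindent\emph{Step 2: closing a loop.} Fix $\bar u\in\mathcal H$. The set $\{p:p\cdot\bar u>\max(0,p\cdot v)\}$ is open, and it contains $-S$ by (\ref{def_X}). Since $d\geq2$, it contains two linearly independent vectors $p_1,p_2$. Take an open ball $\mathcal B\subset\mathcal H$ around $\bar u$ on which $p_i\cdot y>\max(0,p_i\cdot v)$ for $i=1,2$. By linear independence, there is $y\in\mathcal B$ with
\[
p_1\cdot y<p_1\cdot\bar u\qquad\text{and}\qquad p_2\cdot y>p_2\cdot\bar u .
\]
Let $u,u''$ be any two points of a small enough neighborhood of $\bar u$. Then (\ref{order}) holds for the pair $(u,y)$ with $p_1$, and for the pair $(y,u'')$ with $p_2$. Hence
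\[
\Phi(u,F,G)\geq\Phi(y,I,I)\geq\Phi(u'',F'',G'')
\]
for all positive definite $F,G,F'',G''$. Exchanging the two triples gives equality.

So $\Phi$ does not depend on $(F,G)$, and it is locally constant in $u$. As $\mathcal H$ is connected, $\Psi$ does not depend on $W_L$.

Reversing time and exchanging the regimes acts on the summaries by
\[
(\tau,\Lambda_L,\Lambda_R,S,W_0,W_L,W_R)\longmapsto(1-\tau,\Lambda_R,\Lambda_L,-S,W_0,W_R,W_L).
\]
This preserves $\mathcal X$ and the class of elementary problems. Therefore $\Psi$ does not depend on $W_R$ either. The constraints (\ref{def_X}) on $W_L$ and $W_R$ are separate, so $\Psi=h(z)$.

\medskip\noindent\emph{Step 3: every transition occurs.} Let $z\rightsquigarrow z'$. By the symmetry above, we may assume that their first coordinates are $a<b$. Put $r=(1-b)/(1-a)$, $s=1-r$ and $e=-S/|S|^2$. For small $\varepsilon>0$ and large $K$, set
\[
\alpha=\frac{\Lambda_L'}{r-2s\varepsilon},\quad\beta=(1+2\varepsilon)\alpha,\quad u'=(1+\varepsilon)\alpha e,\quad p=-(1+\varepsilon)S,\quad u=Ke,\quad v=-2\Lambda_Re .
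\]
After division by $\alpha$, (\ref{M1}) reads
\[
s(1+\varepsilon)^2<1<1+\varepsilon<1+2\varepsilon<(1+\varepsilon)^2,
\]
which holds for small $\varepsilon$. Also $\alpha<\Lambda_L$ for small $\varepsilon$, because $\Lambda_L'<r\Lambda_L$. Then (\ref{def_X}) and (\ref{M2}) hold for large $K$, and $\alpha-s\beta=\Lambda_L'$.

Apply Lemma \ref{lem_move} with $F_L=G_L=F_R=G_R=F'=I$ and $G'=B_s+I$. It gives an elementary problem with $z_a(a)=z$ and $z_a(b)=z'$. By (b), $h(z)\geq h(z')$, with strict inequality in the strict case. \hfill$\blacksquare$

\subsubsection{Proof of Corollary \ref{cor_wald}}

By Theorem \ref{th_main}, $\Psi=h(z)$. Let $z,z'\in\mathcal Z$ have the same $(\tau,W_0)$. If $S$ and $S'$ are linearly independent, one pair $(\theta_L,\theta_R)$ satisfies (\ref{def_X}) for both, so $h(z)=h(z')$. Otherwise, compare $z$ and $z'$ with a third point whose score is small and is not parallel to $S$.

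Hence $h$ depends only on $(\tau,W_0)$. For any $W_0$ and any $\tau\neq\tau'$, there is a transition (\ref{def_move}) from $\tau$ to $\tau'$. So $h(\tau,W_0)\geq h(\tau',W_0)$ for all $\tau,\tau'$, and $h$ does not depend on $\tau$. \hfill$\blacksquare$

\subsection{Proofs of the results of Section \ref{sec_causal}}

\subsubsection{Proof of Proposition \ref{prop_ar}}

Here $R=\Gamma_1/\Gamma_2>1$ and $\vartheta(w)=\big((1-w)R\theta_1+w\theta_2\big)/\big((1-w)R+w\big)$. Up to a positive factor that does not depend on $\tau$,
\[
\sqrt{q_a(\tau)}=\frac{\tau(1-\tau)(1-a)}{1-a+R(a-\tau)}\quad\text{for }\tau\leq a,\qquad
\sqrt{q_a(\tau)}=aR\,\frac{\tau(1-\tau)}{\tau+\beta}\quad\text{for }\tau\geq a .
\]
For $\tau<a$, the first expression is at most $\tau(1-a)$, which is less than its value $a(1-a)$ at $a$.

The derivative of the second expression has the sign of $\beta-2\beta\tau-\tau^2$. This quantity decreases in $\tau$ and vanishes at $\sqrt{\beta^2+\beta}-\beta$. It is positive at $\tau=a$ exactly when $a<(R-1)/(2R-1)$. We conclude by Proposition \ref{prop_lim}. \hfill$\blacksquare$

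\subsubsection{Proof of Proposition \ref{prop_gauss}}

At an interior minimizer, the averaged Hessian is $F=\diag(2/\sigma^2,1/\sigma^4)$, and $F^{-1}\partial\varphi=-(e,e^2-\sigma^2)^T$, where $e$ is the centered observation. Thus $\Omega(w)=\Sigma(w)^{-1}$, where $\Sigma(w)$ is the covariance of $(e,e^2)$ under the mixture.

Within regime $j$, $e$ is Gaussian with variance one and some mean $m_j$. The covariance of $(e,e^2)$ is then $\left(\begin{smallmatrix}1&2m_j\\2m_j&2+4m_j^2\end{smallmatrix}\right)$. Under the mixture weights, the $m_j$ have mean $0$ and second moment $w(1-w)\delta^2$. Therefore
\begin{equation}\label{Sigma}
\Sigma(0)=\diag(1,2),\qquad\Sigma(w)\succeq\diag\big(1,\ 2+4w(1-w)\delta^2\big).
\end{equation}

(i) By (\ref{Sigma}), $\diag(\frac12,\frac14)\preceq\Omega_a\preceq\diag(1,\frac12)$. So $q_a(a)\leq a^2(1-a)^2\delta^2$.

Let $a\leq1/2$ and $\tau=3a/2$. Then $w_L=1/3$ and $\tau(1-\tau)\geq\frac34a(1-a)$. By (\ref{gauss_path}),
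\[
q_a(\tau)\geq\frac9{16}a^2(1-a)^2\Big(\frac{2\delta^2}9+\frac{\delta^4}{81}\Big)=a^2(1-a)^2\delta^2\Big(\frac18+\frac{\delta^2}{144}\Big)>q_a(a).
\]
For $a>1/2$, take $\tau=1-3(1-a)/2$ instead. In both cases $a$ is not a maximizer of $q_a$, and Proposition \ref{prop_lim} applies.

(ii) Let $w$ be the proportion of regime 2 in the mixed segment. By (\ref{gauss_path}) and (\ref{Sigma}), as $\delta\to\infty$,
\[
\delta^{-4}q_a(\tau)\longrightarrow\tfrac14\big[\tau(1-\tau)w(1-w)\big]^2\quad\text{uniformly in }\tau .
\]
For $\tau\geq a$, the bracket equals $a(1+a-\tau-a/\tau)$. Its unique maximum there is $(\sqrt a-a)^2$, attained at $\tau=\sqrt a$. By symmetry, its maximum over $\tau\leq a$ is $(\sqrt{1-a}-(1-a))^2$. The first is larger when $a<1/2$, because
\[
(\sqrt a-a)-\big(\sqrt{1-a}-(1-a)\big)=(1-2a)\Big(1-\frac1{\sqrt a+\sqrt{1-a}}\Big)>0 .
\]
So the maximizers of $q_a$ tend to $\sqrt a$ as $\delta\to\infty$. We conclude by Proposition \ref{prop_lim}. \hfill$\blacksquare$

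\subsubsection{Proof of Theorem \ref{th_bs}}

The segments depend on the data, so we first control all segments at once. Let $\wh\Sigma(T)$ be the empirical covariance on $T$ of $(e_t,e_t^2)$, where $e_t$ is $Y_t$ minus its average on $T$. As above, $(\wh F\wh G^{-1}\wh F)(T)=\wh\Sigma(T)^{-1}$ when $\wh\theta(T)$ is interior. We claim that, with probability tending to one, the following two properties hold.
\begin{enumerate}
\item[(P1)] Uniformly over $|T|\geq\sqrt n$, $\wh\theta(T)=\vartheta(w_T)+o(1)$ and $\wh\Sigma(T)=\Sigma(w_T)+o(1)$.
\item[(P2)] For all $T\subset T_{1,t^*}$ with $|T|\geq\frac12(\log n)^2$, the estimate $\wh\theta(T)$ is interior and $K^{-1}I\preceq\wh\Sigma(T)\preceq KI$, where $K\geq2$ is an absolute constant.
\end{enumerate}

For (P1), use Rosenthal's inequality of high order and a union bound over the at most $n^2$ segments. They give $|\sum_{t\in T}(\xi_t^i-\E\xi_t^i)|\leq|T|^{1/2}n^{1/8}$ for all segments $T$ and all $i\leq4$. Apply this to the parts of $T$ that lie on either side of $t^*$.

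For (P2), Bernstein's inequality shows that the empirical mean and variance tend to $0$ and $1$ uniformly over these segments. By Gaussian concentration,
\[
\Big(\sum_{t\in T}\xi_t^4\Big)^{1/4}\leq(3|T|)^{1/4}+\sqrt{6\log n}
\]
outside an event of probability at most $n^{-3}$. Since $\log n\leq\sqrt{2|T|}$, this gives the upper bound on $\wh\Sigma(T)$.

By Hoeffding's inequality, in each of these segments, each of the intervals $[-2,-1]$, $[-\frac12,\frac12]$ and $[1,2]$ contains at least $|T|/10$ of the $\xi_t$. Take one such observation from each interval. By Lagrange interpolation, the sum of $(x_0+x_1e_t+x_2e_t^2)^2$ over these three observations is at least $c(x_1^2+x_2^2)$, for an absolute constant $c>0$. Summing over disjoint triples gives the lower bound on $\wh\Sigma(T)$.

\medskip
Assume (P1) and (P2), with $n$ large, and let $\delta\geq\delta_0:=50K$. Consider a segment $T_{i+1,j}$ of length $\ell$, with $D=\min(t^*-i,j-t^*)\geq n^{3/4}$. Its first $u_\ell$ observations satisfy (P2), and the remaining block satisfies (P1). By (\ref{Sigma}), the matrix of this segment obeys $(2K)^{-1}I\preceq\wh\Omega\preceq KI$. The statistic at the split $k$ is
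\[
Q_k=\pi(k)^2\big|\wh\theta(T_{i+1,k})-\wh\theta(T_{k+1,j})\big|^2_{\wh\Omega},\qquad\pi(k)=(k-i)(j-k)/\ell^{3/2}.
\]

Suppose that $|k-t^*|\leq D/\delta$. Then $\pi(k)\leq2\pi(t^*)$, and the part that crosses $t^*$ is contaminated in a proportion of at most $1/\delta$. By (\ref{gauss_path}) and (P1), each coordinate of the difference of the estimates is at most $\delta+o(1)$ in absolute value. Hence
\[
Q_k\leq12K\delta^2\pi(t^*)^2 .
\]

Now let $k'$ be at distance $[D/2]$ from $t^*$, on the longer side. It is an admissible split, and $\pi(k')\geq\pi(t^*)/2$. The mixed part has proportions $\frac13+o(1)$ and $\frac23+o(1)$, so the two variance estimates differ by at least $\delta^2/5$. Hence
\[
Q_{k'}\geq\frac{\delta^4\pi(t^*)^2}{200K}>12K\delta^2\pi(t^*)^2 .
\]
Moreover $\pi(t^*)^2\geq D^2/(4\ell)\geq\sqrt n/4$, so $Q_{k'}>\zeta_n$.

A break is therefore declared at a distance greater than $D/\delta$ from $t^*$. The part that contains $t^*$ has both endpoints at a distance of at least $D/\delta$ from $t^*$. Start from $D_0=\min(t^*,n-t^*)$, which is of order $n$. The argument can be repeated for $m$ steps as long as $D_0\delta^{-m}\geq n^{3/4}$, and all the breaks so declared are at a distance of at least $n^{3/4}$ from $t^*$. The largest such $m$ is $\log n/(4\log\delta)+O(1)$. \hfill$\blacksquare$

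\subsection{Proof of Theorem \ref{th_pois}}

Let $\nu_j(dx)=\E_j[N_t\mathbf 1_{\{X_t\in dx\}}]$. Every finitely supported positive measure whose support spans $\R^d$ arises in this way, and
\[
\partial C_j(\theta)=\int x\,(e^{\theta\cdot x}-e^{\theta_j\cdot x})\,\nu_j(dx),\qquad
\partial^2C_j(\theta)=\int xx^Te^{\theta\cdot x}\,\nu_j(dx).
\]
Fix $0<a<b<1$, three non-collinear points $\theta_1,\theta_2,\theta'$, and matrices $F_1,F_2,F'\succ0$. Put $w=1-a/b$ and $\bar C=(1-w)C_1+wC_2$. As $\nu_1$ and $\nu_2$ range over all finitely supported non-negative measures, the points
\[
\big(\partial\bar C(\theta'),\ \partial^2C_1(\theta_1),\ \partial^2C_2(\theta_2),\ \partial^2\bar C(\theta')\big)
\]
form a convex cone $\mathcal K$. We claim that $(0,F_1,F_2,F')\in\mathcal K$.

Suppose not. Then there is a non-zero linear form $(p,M_1,M_2,M')$, with symmetric matrices, that is non-negative on $\mathcal K$ and non-positive at $(0,F_1,F_2,F')$. Take $\nu_2=0$, let $\nu_1$ be a point mass at $\rho y$, and let $\rho\to\infty$.
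\begin{itemize}
\item If $y\cdot(\theta_1-\theta')>0$, the mass $\rho^{-2}e^{-\rho y\cdot\theta_1}$ gives points of $\mathcal K$ that tend to $(0,yy^T,0,0)$.
\item If $y\cdot(\theta_1-\theta')<0$, the mass $\rho^{-2}e^{-\rho y\cdot\theta'}$ gives points that tend to $(0,0,0,(1-w)yy^T)$.
\end{itemize}
A quadratic form that is non-negative on an open half-space is non-negative everywhere. Thus $M_1,M'\succeq0$, and likewise $M_2\succeq0$. Since $F_1,F_2,F'$ are positive definite, the sign condition at $(0,F_1,F_2,F')$ forces $M_1=M_2=M'=0$.

Next, a point mass of $\nu_j$ at $y$, with $y\cdot(\theta'-\theta_j)>0$, makes $\partial\bar C(\theta')$ a positive multiple of $y$. So $p\cdot y\geq0$ on this half-space, and $p$ is a multiple of $\theta'-\theta_j$ for both $j=1$ and $j=2$. By non-collinearity, $p=0$. This contradiction proves the claim.

The measures so obtained have spanning supports, because $F_1,F_2\succ0$. They define a pair of regimes for which $\theta'$ minimizes $\bar C$. The hypothesis gives
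\[
\Psi(a,\theta_1,F_1,\theta_2,F_2)\geq\Psi(b,\theta',F',\theta_2,F_2).
\]
Non-collinear triples are dense when $d\geq2$. By continuity, the inequality holds for all triples and all $b\geq a$. Hence $\Psi$ does not depend on $(\theta_L,F_L)$ and is non-increasing in $\tau$. By time reversal, it does not depend on $(\theta_R,F_R)$ and is non-decreasing in $\tau$. It is therefore constant. \hfill$\blacksquare$

\end{document}
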